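# Uniform-PAC Bounds for Reinforcement Learning with General Model Classes: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform-PAC algorithm bounds the number of $\epsilon$-suboptimal episodes for all $\epsilon>0$ at once, and therefore converges to optimal behavior. When an adversary chooses the initial states, such algorithms are known under linear structure or bounded eluder dimension. We characterize which uniform-PAC bounds a model class admits. To each candidate bound we attach an explicit *detection index*. We prove that, up to logarithmic factors, every attainable bound has index at least a constant. Conversely, one algorithm attains every bound whose index is at least a constant. For finite or parametric classes of contextual bandits and contextual MDPs, the two statements match up to logarithmic factors, the entropy of the class and the size of the problem at one initial state. For MDPs with bounded coverability they match polynomially. As a consequence, uniform-PAC learning is strictly harder than PAC learning. For $d$-dimensional classes and randomized policies, each fixed accuracy costs $\tilde O(\epsilon^{-2})$ episodes, whereas the worst-case uniform-PAC exponent is exactly $1+\sqrt{1+d}$.

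## 1 Introduction

An agent with small regret may make large mistakes forever, and an $(\epsilon,\delta)$-PAC agent may stop improving at accuracy $\epsilon$. The uniform-PAC criterion of Dann, Lattimore and Brunskill [3] excludes both behaviors. He, Zhou and Gu [9] showed that it can be met with linear function approximation, for arbitrary sequences of contexts or initial states. Wu, He and Gu [18] extended this to classes of bounded eluder dimension.

These results give sufficient conditions. Regret can be controlled far more widely: with finitely many actions, every finite class of contextual bandits has regret logarithmic in its size, whatever its eluder dimension [6]. It has been unclear whether convergence is equally cheap, or even whether a PAC algorithm for each accuracy yields one algorithm for all accuracies. This leads to the question:

<p align="center"><i>Which uniform-PAC bounds can be attained on a given model class?</i></p>

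We answer it with a necessary condition and a matching algorithm. Our contributions are as follows.

- We define the detection index $\mathsf I(n)$ of a candidate sample complexity $n(\epsilon)$. For every model class, an attainable bound has index at least a constant, up to logarithmic factors (Theorem 5.2). This holds even if the learner knows the initial states in advance.
- We propose an algorithm, UPAC-Probe, that works against adaptive adversaries whenever $\mathsf I(n)\ge1$ (Theorem 5.3). For a finite class $\mathcal M$ of contextual MDPs with $S$ states, $A$ actions and horizon $H$, its sample complexity is $\tilde O(SAH\ln(|\mathcal M|/\delta)\,n(\epsilon/12))$. The theorem also covers infinite parametric classes and, with a polynomial loss, low-rank MDPs with unknown features.
- We determine the price of uniformity (Theorem 4.1 and Corollary 5.5). A two-armed class can be PAC learnable at every accuracy and have no uniform-PAC bound. Over $d$-dimensional classes, the worst-case exponent of $1/\epsilon$ is $2+d$ for deterministic policies and $1+\sqrt{1+d}$ for randomized ones. At rate $\epsilon^{-2}$, randomized policies replace the eluder dimension by its square root, and this power is optimal.

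**Notation.** We write $\operatorname{Log}y=1+\ln y$ and $1/\infty=0$. The Hellinger distance is normalized by $D^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2\in[0,1]$. The symbol $\tilde O$ hides powers of the logarithm of its argument. Constants may depend on the exponents $b$ and $p$ introduced below.

## 2 Related Work

### 2.1 Uniform-PAC guarantees

Dann et al. [3] introduced the criterion for tabular MDPs and showed that a regret or PAC guarantee for a given algorithm does not imply it. He et al. [9] treated linear bandits and linear MDPs by keeping one estimator per accuracy level, and left lower bounds open. For nonlinear bandits, Wu et al. [18] obtained $\tilde O(d\,d_E/\epsilon^2)$, where $d$ is the covering dimension and $d_E$ the eluder dimension. Ke, Zhang and Wang [11] proved a uniform-PAC bound under linear $Q^\pi$-realizability with deterministic dynamics. Liu et al. [14] and Sukenik and Merlis [17] studied last-iterate and in-expectation variants. We know of no earlier condition that is both necessary and sufficient under adversarial initial states.

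### 2.2 Complexity measures for decision making

Our index combines the sequential structure of the eluder dimension [16] with the trade-off between cost and information of Graves and Lai [8]. The closest lower bound is due to Foster, Rakhlin, Simchi-Levi and Xu [7], who showed that a weak eluder dimension is necessary for gap-dependent logarithmic regret. The decision-estimation coefficient [5] characterizes regret up to the entropy of the class, and our bounds have a similar gap. Our hard instances are noisy, multi-scale forms of apple tasting [10]. Raman et al. [15] characterized the noiseless apple tasting problems with finite mistake bounds.

We use several known tools. Our sampling rule is a form of inverse gap weighting [1, 6], which has been combined with adaptive rates in [7] and with policy covers in [5]. Our estimator uses the level structure of [9], the robust test of Baraud and Birgé [2], and Lepski's selection rule [13].

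## 3 Preliminaries

A model $M$ assigns to each initial state $x\in\mathcal X$ and policy $\pi\in\Pi$ the law $M(x,\pi)$ of what is observed in one episode. The observation determines the total reward, which lies in $[0,1]$. Its mean is $V_M(x,\pi)$. We assume that an optimal policy $\pi_M(x)$ exists, and write
$$V_M(x)=V_M(x,\pi_M(x)),\qquad \Delta_M(x,\pi)=V_M(x)-V_M(x,\pi).$$
Let $D_{M,M'}(x,\pi)=D(M(x,\pi),M'(x,\pi))$. By Lemma F.1,
$$|V_M(x,\pi)-V_{M'}(x,\pi)|\le\sqrt2\,D_{M,M'}(x,\pi).\tag{3.1}$$
We assume that densities exist and that the choices below are measurable. Both are automatic for countable observation spaces.

The learner knows a class $\mathcal M$ containing the true model $M^*$. In episode $k$, an adversary who knows $M^*$ and the past selects $x_k$. The learner draws $\pi_k\in\Pi$ and observes $o_k\sim M^*(x_k,\pi_k)$. Let
$$N_\epsilon=\sum_{k=1}^\infty\mathbf 1\{\Delta_{M^*}(x_k,\pi_k)>\epsilon\}.$$

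If $\Pi$ consists of deterministic policies, as in [9], the learner is charged for the policy it actually draws. We also allow randomized policies, whose gap is averaged over their coin tosses. The tosses are part of the observation. We call $\Pi$ *closed under mixing* if it contains, for all $\pi,\pi'\in\Pi$ and $t\in[0,1]$, a policy that follows $\pi'$ with probability $t$ and $\pi$ otherwise. Both $V_M$ and $D^2_{M,M'}$ are affine in $t$.

**Definition 3.1.** A *profile* is a nonincreasing function $f:(0,1]\to[1,\infty]$ with $f(\epsilon)\ge\epsilon^{-2}$. We set $f(0)=\infty$. An algorithm is *uniform-PAC* with profile $f$ and failure probability $\delta$ if $\mathbb P(\exists\epsilon:N_\epsilon>f(\epsilon))\le\delta$ for every $M^*\in\mathcal M$ and every adversary.

The usual $(\epsilon_0,\delta)$-PAC guarantee is the case where $f$ is constant on $[\epsilon_0,1]$ and infinite below $\epsilon_0$.

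Our lower bound needs no assumptions on $\mathcal M$. Our upper bound needs two. The first bounds the size of the class.

**Assumption 3.2.** For every $\gamma\in(0,1]$, the class has a $\gamma$-cover $\mathcal C\subseteq\mathcal M$ of size at most $B\gamma^{-d}$ in the distance $\sup_{x,\pi}D_{M,M'}(x,\pi)$.

Finite classes have $d=0$ and $B=|\mathcal M|$. Throughout, $\mathcal E=1+d+\ln(B/\delta)$.

The second assumption says that exploration is possible at a *single* initial state. It places no restriction on how different initial states are related.

**Assumption 3.3.** There are $\kappa,b\ge1$ with the following property. Take any $x$, any nonempty $\Pi'\subseteq\Pi$, and any reference laws $P_\pi\in\{M(x,\pi):M\in\mathcal M\}$. Then some discrete distribution $\rho$ on $\Pi'$, called a *design*, satisfies
$$\sup_{\pi\in\Pi'}D^{2b}(M(x,\pi),P_\pi)\le\kappa\,\mathbb E_{\pi\sim\rho}D^2(M(x,\pi),P_\pi)\quad\text{for all }M\in\mathcal M.$$

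**Proposition 3.4.** Assumption 3.3 holds in each of the following cases.

1. *Contextual MDPs.* For each $x$, every model is an MDP on the same $S$ states and $A$ actions, with horizon $H$ and a fixed start. Then $b=1$ and $\kappa=O(SAH)$. Contextual bandits are the case $S=H=1$.
2. *Locally linear bandits.* Policies are arms, rewards are Bernoulli with means in $[1/4,3/4]$, and for each $x$ the mean functions span a space of dimension $r$. Then $b=1$ and $\kappa=O(r)$.
3. *Coverable MDPs* [19]. For each model, initial state and stage, the state-action distributions of all policies are at most $C_{\rm cov}$ times one probability measure. Then $b=5/2$ and $\kappa=O(C_{\rm cov}H^2)$.

The third case includes MDPs of rank $r$ with unknown features, where $C_{\rm cov}=O(rA)$.

## 4 Warm up: Uniform-PAC Bounds for Two-Armed Bandits

A *needle class* has contexts $i=1,2,\dots$, two Bernoulli arms, and parameters $\Gamma_i,\epsilon_i\in(0,1/4]$. Arm 1 always has mean $1/2$. In the base model $M_0$, arm 2 has mean $1/2-\Gamma_i$ at context $i$. The model $M_i$ raises this one mean to $1/2+\epsilon_i$ and changes nothing else.

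**Why uniformity has a price.** The following calculation is only motivation. Take $m$ contexts with $\Gamma_i=\epsilon_i=1/4$, and consider a randomized policy that pulls arm 2 with probability $t$. Under $M_i$, about $1/t$ large mistakes occur before the better arm is noticed. Under $M_0$, clearing all contexts takes about $m/t$ episodes, each with gap about $t$.

A PAC learner sets $t$ below its target accuracy and never pays the second cost. A uniform-PAC learner pays both. The bound $C\epsilon^{-p}$ requires $1/t\lesssim C$ and $m/t\lesssim Ct^{-p}$, so $C\gtrsim m^{1/p}$.

**Theorem 4.1.** Let $\delta\le1/4$.

1. With deterministic policies, some needle class is $(\epsilon,\delta)$-PAC learnable for every $\epsilon$ with a number of mistakes polynomial in $\operatorname{Log}(1/\epsilon)$ and $\ln(1/\delta)$, but has no uniform-PAC algorithm with a finite profile.
2. Fix $p\ge2$. On some needle class of $m+1$ models, the profile $C\epsilon^{-p}$ requires $C\ge m^{1-o(1)}$ with deterministic policies and $C\ge m^{1/p-o(1)}$ with randomized policies, as $m\to\infty$.
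3. For every $d>0$, some needle class satisfies Assumption 3.2 with exponent $d$, and admits the profile $C\epsilon^{-p}$ only if $p\ge2+d$ with deterministic policies and only if $p\ge1+\sqrt{1+d}$ with randomized policies.

Corollary 5.5 shows that the exponents in parts 2 and 3 are exact.

## 5 Uniform-PAC Bounds for General Model Classes

**Intuition behind the index.** Suppose the data agree with $M_0$, but another model promises an extra $\epsilon$ at $x$. Two limits constrain how the learner can test that promise. It has a *deadline* of $n(\epsilon)$ visits to $x$, because the promise may be true. It also has a *budget* of $n(\Delta)$ plays with gap $\Delta$, because $M_0$ may be true. This budget is shared among all such tests.

**Definition 5.1.** Let $n$ be a profile. A *challenge sequence* consists of a base model $M_0\in\mathcal M$ and a finite list of triples $(x_i,M_i,w_i)$, with $M_i\in\mathcal M$, such that
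$$w_i>0,\qquad\sum_iw_i=1,\qquad\epsilon_i:=V_{M_i}(x_i)-V_{M_0}(x_i)>0,\qquad n(\epsilon_i)<\infty.$$
For $j\le i$, let
$$J_{ji}=\sup_{\pi\in\Pi}\ \min\big\{n(\epsilon_j),\ w_j\,n(\Delta_{M_0}(x_j,\pi))\big\}\ D^2_{M_0,M_i}(x_j,\pi).$$
The *detection index* is
$$\mathsf I(n)=\inf\ \max_i\sum_{j\le i}J_{ji},$$
where the infimum is over all challenge sequences, and $\inf\emptyset=\infty$.

Thus $J_{ji}$ is the information about $M_i$ that the $j$-th test can collect within its deadline, using the share $w_j$ of the budget. The index is nondecreasing in $n$, and $\mathsf I(Cn)=C\,\mathsf I(n)$.

**Theorem 5.2 (necessity).** Let $\mathcal M$ be any class and $f$ any profile. Suppose that for every fixed sequence of initial states, some algorithm satisfies $\mathbb P(\exists\epsilon:N_\epsilon>f(\epsilon))\le1/4$ for all $M^*\in\mathcal M$. Then
$$\mathsf I(n)\ge10^{-6}\qquad\text{for}\qquad n(\epsilon)=f(\epsilon/2)\operatorname{Log}^2f(\epsilon/2).$$

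**Details of UPAC-Probe.** The algorithm has two parts. Algorithm 1 predicts the outcome of each policy. It keeps one distribution per accuracy level, and each level ignores disagreements finer than its own resolution.

> **Algorithm 1: Multi-level estimator**
>
> For $l\ge1$, let $\gamma_l=2^{-l}$ and let $\mathcal C_l$ be a $\gamma_l$-cover from Assumption 3.2. At the start of episode $l$, initialize $\nu_l$ as the uniform distribution on $\mathcal C_l$.
>
> *Prediction in episode $k$, for a policy $\pi$.* All distances are taken at $(x_k,\pi)$.
> 1. For each $l\le k$, choose $c_l\in\mathcal C_l$ maximizing $\nu_l\{M:D_{c_l,M}<20\gamma_l\}$.
> 2. Let $j\le k$ be largest such that $D_{c_l,c_{l+1}}\le62\gamma_l$ for all $l<j$. Output $\hat P_k(\pi)=c_j(x_k,\pi)$.
>
> *Update after episode $k$.* Let $p_M$ be the density of $M(x_k,\pi_k)$ at $o_k$, and let $\tau_{M,M'}=\frac{\sqrt{p_M}-\sqrt{p_{M'}}}{\sqrt{p_M}+\sqrt{p_{M'}}}$, with $0/0=0$. For each $l\le k$, simultaneously for all $M\in\mathcal C_l$, multiply $\nu_l(M)$ by $1+Z_l(M)/48$, where
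> $$Z_l(M)=\sum_{M'\in\mathcal C_l}\nu_l(M')\,\mathbf 1\{D_{M,M'}(x_k,\pi_k)\ge20\gamma_l\}\,\tau_{M,M'}.$$

Since $\tau$ is antisymmetric and bounded by $1$, each $\nu_l$ remains a probability distribution.

Over infinitely many episodes, squared estimation errors need not have a finite sum. We therefore discount small distances. For $u\in(0,1]$ and $y\ge1$, define
$$\psi(u)=\frac{u}{\operatorname{Log}^3(1/u)},\qquad L(y)=y^{b-1}\operatorname{Log}^3(y^b),\qquad\varphi(u)=\psi(u^b)=\frac u{L(1/u)},$$
with $\psi(0)=\varphi(0)=0$. Let $c_L=4L(4)$ and $C_0=8+6c_L$.

Algorithm 2 uses the smallest exploration rate at which every surviving model is tested fast enough to meet its deadline.

> **Algorithm 2: UPAC-Probe**
>
> **Input:** a profile $n$ and a threshold $\beta$. Replace $n$ by $C_0n$, and set $\bar n(\epsilon)=n(\epsilon/2)\,L(n(\epsilon/2))^2$.
>
> **For** $k=1,2,\dots$:
> 1. Receive $x_k$. Let $\hat V_k(\pi)$ be the mean reward under $\hat P_k(\pi)$. Set $\hat V_k=\sup_\pi\hat V_k(\pi)$ and $\hat\Delta_k(\pi)=\hat V_k-\hat V_k(\pi)$.
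> 2. For each model, define its promise $\hat\epsilon_k(M)=(V_M(x_k)-\hat V_k)_+$, its discrepancy $u_k(M,\pi)=D^2(M(x_k,\pi),\hat P_k(\pi))$, and
> $$G_k(M,\lambda)=\sup_\pi\ \min\{1,\lambda\bar n(\hat\Delta_k(\pi))\}\ \varphi(u_k(M,\pi)).$$
> 3. Let $\mathcal M_k=\{M\in\mathcal M:\sum_{t<k}G_t(M,\lambda_t)\le\beta\}$.
> 4. Let $\lambda_k$ be the smallest $\lambda\in\{1,2^{-1},\dots,2^{-k}\}$ such that $G_k(M,\lambda)\ge1/\bar n(\hat\epsilon_k(M))$ for all $M\in\mathcal M_k$.
> 5. Draw an integer $s\ge0$ with probability $2^{-s-1}$. Draw $\pi_k$ from a design for $\Pi_{k,s}=\{\pi:\lambda_k\bar n(\hat\Delta_k(\pi))\ge2^{-s}\}$ with reference laws $\hat P_k$.
> 6. Play $\pi_k$, observe $o_k$, and update Algorithm 1.

Each $\Pi_{k,s}$ is nonempty because $\bar n(\epsilon)\to\infty$ as $\epsilon\to0$. Lemma B.2 shows that $\lambda=1$ is always feasible in line 4.

**Theorem 5.3 (sufficiency).** Suppose Assumptions 3.2 and 3.3 hold, and let $n$ be a profile with $\mathsf I(n)\ge1$. Set $\beta=C\kappa\operatorname{Log}^3(\kappa)\,\mathcal E$ for a large absolute constant $C$. Against every adaptive adversary, with probability at least $1-\delta$, UPAC-Probe satisfies
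$$N_\epsilon=O\Big(\kappa\operatorname{Log}^3(\kappa)\;\mathcal E\;n(\epsilon/12)^{2b-1}\operatorname{Log}^6n(\epsilon/12)\Big)\qquad\text{for all }\epsilon\in(0,1].$$

**Remark 5.4.** Let $b=1$. If any algorithm attains $f$ with probability $3/4$, even knowing the initial states, then UPAC-Probe attains $\tilde O(\kappa\mathcal Ef(\epsilon/24))$ with probability $1-\delta$ against adaptive adversaries. In particular, for every such class and every $\delta\le1/4$,
$$\inf\{p\ge2:\text{some profile }C\epsilon^{-p}\text{ is attainable}\}=\inf\{p\ge2:\mathsf I(\epsilon^{-p})>0\}.$$
For coverable MDPs the resulting bound is $\tilde O(C_{\rm cov}H^2\mathcal Ef(\epsilon/24)^4)$, so the index decides whether polynomial sample complexity is possible.

We next compare the index with the eluder dimension. Let $\mathrm{el}(\gamma)$ be the largest length of a sequence $(x_i,M_i)$ such that, for some $M_0\in\mathcal M$ and $z_i=(x_i,\pi_{M_i}(x_i))$,
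$$V_{M_i}(z_i)-V_{M_0}(z_i)>\gamma,\qquad\sum_{j<i}D^2_{M_0,M_i}(z_j)\le\gamma^2/8.\tag{5.1}$$
For bandits, take each $\pi_M(x)$ to be a single arm. Then (3.1) shows that $\mathrm{el}(\gamma)$ is at most the $\gamma$-eluder dimension of the mean rewards.

**Corollary 5.5.** Suppose Assumptions 3.2 and 3.3 hold with $b=1$. Let $p\ge2$. Set $\theta=1/p$ if $\Pi$ is closed under mixing, and $\theta=1$ otherwise.

1. If $\mathrm{el}(\gamma)\le d_E\gamma^{-\alpha}\operatorname{Log}(1/\gamma)$ for all $\gamma\in(0,1]$, where $d_E\ge1$ and $p\ge2+\alpha\theta$, then the profile $\tilde O(\kappa\mathcal E\,d_E^\theta\,\epsilon^{-p})$ is attainable.
2. The bound on $\mathrm{el}$ always holds with $\alpha=d$ and $d_E=6^dB$. Hence the exponent $2+d$ is always attainable up to logarithmic factors, and so is $1+\sqrt{1+d}$ under mixing.
3. Under mixing, for each fixed $\epsilon$ there is an $(\epsilon,\delta)$-PAC algorithm with sample complexity $\tilde O(\kappa\mathcal E/\epsilon^2)$.

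**Remark 5.6.** For $A$-armed contextual bandits with randomized policies, part 1 with $\alpha=0$ gives $\tilde O(A\mathcal E\sqrt{d_E}/\epsilon^2)$. For Bernoulli rewards linear in $r$ bounded features and fixed $\delta$, this is $\tilde O(Ar^{3/2}/\epsilon^2)$. The bounds of [18] and [9] scale with $d_E$ and $r^2$, respectively. They charge the arm actually pulled, which is a stricter accounting, and they do not depend on $A$.

**Remark 5.7.** A class need not have a best profile. On the class of Theorem 4.1(2) with randomized policies, $m^{1/2}\epsilon^{-2}$ and $m^{1/8}\epsilon^{-8}$ are each attainable up to logarithmic factors, but no algorithm attains both (Appendix D). This is why the index is attached to a whole profile.

Finally, we identify a setting in which uniformity is cheap. A class has *outside options* if, for every $(x,\pi)$ and $c\in[0,1]$, some initial state offers exactly two kinds of policy. One kind has law $M(x,\pi)$ in each model $M$. The other has a law that does not depend on the model and has value $c$.

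**Corollary 5.8.** Suppose Assumptions 3.2 and 3.3 hold with $b=1$, and the class has outside options. Let $F$ be a finite profile. If for each $\epsilon$ some algorithm is $(\epsilon,1/4)$-PAC with sample complexity $F(\epsilon)$, then the uniform-PAC profile $\tilde O(\kappa\mathcal EF(\epsilon/96))$ is attainable.

**Computational complexity.** Our results are statistical. The algorithms enumerate covers and optimize over $\mathcal M$, and we do not claim that they run in polynomial time.

## 6 Proof Outline

The proof of Theorem 5.3 has three steps.

**Step 1: The total estimation error is finite.** At level $l$, the weight of the cover element near $M^*$ drifts upward whenever that level is wrong. The level is therefore wrong in only $O(l4^l\mathcal E)$ episodes. Summing over levels bounds the total discounted error by $O(\mathcal E)$, so $M^*$ is never eliminated.

**Step 2: The total exploration is finite.** When $\lambda_k$ cannot be halved, some surviving model would be tested too slowly at the lower rate. If $\sum_k\lambda_k$ were large, a random subsample of these models would form a challenge sequence with base $M^*$ and little information. This would contradict the bound on the index. The sampling probabilities and weights are chosen to cancel the discount in $\varphi$.

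**Step 3: Every mistake has one of three causes.** Either $M^*$ has a large promise, or the played policy has a large estimated gap, or its value is overestimated. Line 4 and Step 1 bound the first count, Step 2 the second, and Step 1 the third.

For Theorem 5.2, the adversary repeats each state of a challenge sequence until its deadline. The learner may divide its budget differently from the weights $w_j$. The adversary makes this useless by first deleting the states that are unusually informative for their weight.

## 7 Conclusion and Future Work

We characterized the attainable uniform-PAC bounds under adversarial initial states, and used the characterization to find exact worst-case exponents. Several questions remain. Our bounds differ by the factor $\kappa\mathcal E$, and by a polynomial when $b>1$. We do not treat profiles below $\epsilon^{-2}$. Our upper bound is model-based, so it does not subsume the linear MDP theorem of [9], which needs no cover of the transition class. A model-free index and an oracle-efficient algorithm would both be of interest.

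## A Proof of Theorem 5.2

Fix a challenge sequence for $n$, and let $T=\max_i\sum_{j\le i}J_{ji}$.

**The initial states.** Since $\sum_j\sum_{i\ge j}w_iJ_{ji}\le T$, the set
$$\mathcal J=\Big\{j:\sum_{i\ge j}w_iJ_{ji}\le2Tw_j\Big\}$$
has weight at least $1/2$. For $j\in\mathcal J$ in increasing order, present $x_j$ for a block of $\lceil2n(\epsilon_j)\rceil\le3n(\epsilon_j)$ episodes. Continue arbitrarily afterwards. Take the algorithm promised for this sequence. Let $\mathbb P_i$ and $\mathbb E_i$ refer to its run under $M_i$.

**The budget under $M_0$.** Let $\mathcal G$ be the event that the gaps measured in $M_0$ satisfy $N_\epsilon\le f(\epsilon)$ for all $\epsilon$. Then $\mathbb P_0(\mathcal G)\ge3/4$.

On $\mathcal G$, the $t$-th largest positive gap $\Delta$ in the blocks satisfies $t\le N_{\Delta/2}\le f(\Delta/2)$. Hence $n(\Delta)\ge t\operatorname{Log}^2t$. Since $\sum_{t\ge1}1/(t\operatorname{Log}^2t)\le2$, the numbers
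$$s_j=\mathbb E_0\Big[\mathbf 1_{\mathcal G}\sum_{k\in\text{block }j}\frac1{n(\Delta_{M_0}(x_j,\pi_k))}\Big]$$
satisfy $\sum_{j\in\mathcal J}s_j\le2$.

For $i\in\mathcal J$, let $\Sigma_i$ be the sum of $D^2_{M_0,M_i}$ over the played state-policy pairs up to the end of block $i$. By the definition of $J_{ji}$,
$$D^2_{M_0,M_i}(x_j,\pi)\le J_{ji}\Big(\frac1{n(\epsilon_j)}+\frac1{w_jn(\Delta_{M_0}(x_j,\pi))}\Big).$$
Therefore
$$\mathbb E_0[\mathbf 1_{\mathcal G}\Sigma_i]\le\sum_{j\in\mathcal J,\ j\le i}(3+s_j/w_j)J_{ji}.\tag{A.1}$$

**Every challenger must be tested.** Let $\eta=1/2000$. Under $M_i$, with probability at least $3/4$, at most $f(\epsilon_i/2)\le n(\epsilon_i)$ episodes have gap above $\epsilon_i/2$. In that case block $i$ contains at least $n(\epsilon_i)\ge4/\epsilon_i^2$ episodes with
$$V_{M_i}(x_i,\pi_k)-V_{M_0}(x_i,\pi_k)\ge\epsilon_i/2.$$
By (3.1), these give $\Sigma_i\ge1/2$. Thus $\mathbb P_i(\Sigma_i\le\eta)\le1/4$.

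Stop the interaction at the end of block $i$, or just before the first observation whose episode takes the running sum above $\eta$, whichever comes first. The stopped history determines whether $\Sigma_i\le\eta$. By Lemma F.1(iii), its laws under $M_0$ and $M_i$ have squared Hellinger distance at most $51\eta$. Hence
$$\mathbb P_0(\Sigma_i\le\eta)\le1/4+\sqrt{102\eta}\le1/2.$$
It follows that $\mathbb E_0[\mathbf 1_{\mathcal G}\Sigma_i]\ge\eta/4$.

**Averaging.** Multiply (A.1) by $w_i$ and sum over $i\in\mathcal J$. The definition of $\mathcal J$ gives
$$\eta/8\le\sum_{j\in\mathcal J}(3+s_j/w_j)\,2Tw_j\le10T.$$
So $T\ge\eta/80\ge10^{-6}$. ∎

## B Proof of Theorem 5.3

In Appendices B and C, $n$ denotes the rescaled profile. Thus $\mathsf I(n)\ge C_0$ and $n(\epsilon)\ge C_0\epsilon^{-2}$, where $C_0\ge64$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the past and $x_k$.

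We first record some elementary facts. The functions $L$ and $\operatorname{Log}^3$ are nondecreasing and submultiplicative on $[1,\infty)$. Hence $\varphi\le\psi$ are increasing, supermultiplicative bijections of $[0,1]$. The function $\psi$ is convex, because $\psi'(u)=\operatorname{Log}^{-3}(1/u)+3\operatorname{Log}^{-4}(1/u)$ is increasing. Moreover,
$$u\le1/y+L(y)\varphi(u)\qquad(u\in[0,1],\ y\ge1),\tag{B.1}$$
$$\varphi(D^2(P,R))\le c_L\big[\varphi(D^2(P,Q))+\varphi(D^2(Q,R))\big],\tag{B.2}$$
$$\varphi(u_k(M,\pi))\le1/\bar n(\eta)\ \Longrightarrow\ |V_M(x_k,\pi)-\hat V_k(\pi)|\le\eta/8.\tag{B.3}$$
For (B.1), note that $u>1/y$ implies $L(1/u)\le L(y)$. For (B.2), use the triangle inequality and $\varphi(u)\le c_L\varphi(u/4)$. The hypothesis of (B.3) gives $u_k(M,\pi)\le1/n(\eta/2)\le\eta^2/256$, and (3.1) applies.

The proof rests on three lemmas, which are proved in Appendix C.

**Lemma B.1.** For an absolute constant $C_1\ge1$, with probability at least $1-\delta/2$,
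$$\sum_{k=1}^\infty\mathbb E_k\,\psi(u_k(M^*,\pi_k))\le C_1\mathcal E.$$

**Lemma B.2.** In every episode, for every $M\in\mathcal M$ and $\eta\in(0,1]$:

1. If $\lambda>0$ and $\lambda\ge1/\bar n(\hat\epsilon_k(M))$, then $G_k(M,\lambda)\ge1/\bar n(\hat\epsilon_k(M))$.
2. $\mathbb P_k(\hat\Delta_k(\pi_k)>\eta)\le\lambda_k\bar n(\eta)$.
3. $G_k(M,\lambda_k)\le4\kappa\operatorname{Log}^3(\kappa)\,\mathbb E_k\psi(u_k(M,\pi_k))$.

**Lemma B.3.** If $\beta\ge1$ and $\sum_kG_k(M^*,\lambda_k)\le\beta$, then $\sum_k\lambda_k\le7\beta$.

*Proof of Theorem 5.3.* Take $C\ge4C_1$. On the event of Lemma B.1, Lemma B.2(3) gives $\sum_kG_k(M^*,\lambda_k)\le\beta$. So $M^*\in\mathcal M_k$ for all $k$, and Lemma B.3 applies. Decompose
$$\Delta_{M^*}(x_k,\pi_k)=\big[V_{M^*}(x_k)-\hat V_k\big]+\hat\Delta_k(\pi_k)+\big[\hat V_k(\pi_k)-V_{M^*}(x_k,\pi_k)\big].$$

Fix $\eta=2^{-l}$ with $l\ge1$ and $\bar n(\eta)<\infty$. If the first term exceeds $\eta$, line 4 gives $G_k(M^*,\lambda_k)\ge1/\bar n(\eta)$. This happens at most $\beta\bar n(\eta)$ times.

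By Lemmas B.2(2) and B.3, the conditional probabilities that the second term exceeds $\eta$ sum to at most $7\beta\bar n(\eta)$. By (B.3), Markov's inequality and Lemma B.1, those for the third term sum to at most $\beta\bar n(\eta)$. By Lemma F.2, outside an event of probability $\delta2^{-l-1}$, one of these two terms exceeds $\eta$ in at most
$$16\beta\bar n(\eta)+\ln(2^{l+1}/\delta)\le17\beta\bar n(\eta)$$
episodes.

A union bound over $l$ shows that, with probability at least $1-\delta$, we have $N_{3\eta}\le18\beta\bar n(\eta)$ for all such $\eta$. Given $\epsilon$, choose $\eta=2^{-l}\in(\epsilon/6,\epsilon/3]$. Then $N_\epsilon\le18\beta\bar n(\epsilon/6)$, which is the stated bound. ∎

## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

**One test.** Let $P,Q,P^*$ have square-root densities $g,h,g_*$. Suppose that $D(P^*,P)\le\gamma$ and $D:=D(P,Q)\ge20\gamma$. Let $\tau=(g-h)/(g+h)$. Pointwise,
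$$g^2\tau-\frac{g^2-h^2}4=\frac{(g-h)^2(3g+h)}{4(g+h)}\ge\frac{(g-h)^2}4.$$
Integrating gives $\mathbb E_P\tau\ge D^2/2$. Also $\|g\tau\|_2\le\sqrt2D$, and hence $\|g_*\tau\|_2\le\sqrt2(D+\gamma)$. By Cauchy–Schwarz,
$$|\mathbb E_{P^*}\tau-\mathbb E_P\tau|\le\|g_*-g\|_2\,\|(g_*+g)\tau\|_2\le2\gamma(2D+\gamma)\le D^2/4.$$
Therefore
$$\mathbb E_{P^*}\tau\ge D^2/4,\qquad\mathbb E_{P^*}\tau^2\le3D^2.\tag{C.1}$$

**One level.** Fix $l$, and let $M^\circ\in\mathcal C_l$ be within $\gamma_l$ of $M^*$. In episode $k\ge l$, with distances at $(x_k,\pi_k)$ and $\nu_l$ taken before the update, put
$$a_k=\sum_M\nu_l(M)\,\mathbf 1\{D_{M^\circ,M}\ge20\gamma_l\}\,D^2_{M^\circ,M}.$$
Condition on the past, $x_k$ and $\pi_k$. By (C.1) and Jensen's inequality, $Z=Z_l(M^\circ)$ satisfies $\mathbb EZ\ge a_k/4$ and $\mathbb EZ^2\le3a_k$. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$,
$$\mathbb E\,(1+Z/48)^{-1}\le1-a_k/384.$$
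So $\exp(\sum_{l\le t<k}a_t/384)/\nu_l(M^\circ)$ is a nonnegative supermartingale starting at $|\mathcal C_l|$. Let $\delta_l=\delta2^{-l}/4$. By Ville's inequality, with probability at least $1-\delta_l$,
$$\sum_ka_k\le384\ln(|\mathcal C_l|/\delta_l)=O(l\mathcal E).$$

Call level $l$ *right* in episode $k$ if $\nu_l\{M:D_{M^\circ,M}<20\gamma_l\}>1/2$. Otherwise $a_k\ge200\gamma_l^2$, so the level fails to be right in $O(l4^l\mathcal E)$ episodes. When it is right, the balls of radius $20\gamma_l$ around $c_l$ and $M^\circ$ both have mass above $1/2$. They intersect, so $D_{c_l,M^*}\le41\gamma_l$.

**All levels.** Suppose that $k\ge l$ and levels $1,\dots,l$ are right. Then $D_{c_i,c_{i+1}}\le62\gamma_i$ for $i<l$, so the selected level $j$ is at least $l$. Consequently
$$D_{c_j,M^*}\le41\gamma_l+62\sum_{i\ge l}\gamma_i=165\gamma_l.$$
Thus, with probability at least $1-\delta/4$, for every $l$ the error $\sqrt{u_k(M^*,\pi_k)}$ exceeds $165\gamma_l$ in $O(l4^l\mathcal E)$ episodes. An error in $(165\gamma_l,330\gamma_l]$ contributes $O(4^{-l}l^{-3})$ to $\sum_k\psi(u_k(M^*,\pi_k))$. That sum is therefore $O(\mathcal E\sum_ll^{-2})=O(\mathcal E)$. Lemma F.2, with failure probability $\delta/4$, transfers the bound to conditional expectations. ∎

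### C.2 Proof of Lemma B.2

For part 1, we may assume $\epsilon:=\hat\epsilon_k(M)>0$. Let $\pi=\pi_M(x_k)$ and $\Gamma=\hat\Delta_k(\pi)$. Then $V_M(x_k,\pi)-\hat V_k(\pi)=\epsilon+\Gamma$. By (B.3),
$$\varphi(u_k(M,\pi))\ge1/\bar n(\epsilon+\Gamma)\ge\max\{1/\bar n(\epsilon),1/\bar n(\Gamma)\}.$$
Hence $G_k(M,\lambda)\ge\min\{1/\bar n(\epsilon),\lambda\}$.

For part 2, a policy with $\hat\Delta_k(\pi)>\eta$ lies in $\Pi_{k,s}$ only if $2^{-s}\le\lambda_k\bar n(\eta)$. These values of $s$ have total probability at most $\lambda_k\bar n(\eta)$.

For part 3, fix $\pi$ and let $\omega=\min\{1,\lambda_k\bar n(\hat\Delta_k(\pi))\}$. The least $s\ge0$ with $2^{-s}\le\omega$ is drawn with probability at least $\omega/4$, and $\pi\in\Pi_{k,s}$. Let $\rho$ be the design for this set. Convexity, Assumption 3.3 and supermultiplicativity give
$$\mathbb E_{\pi'\sim\rho}\psi(u_k(M,\pi'))\ge\psi\big(u_k(M,\pi)^b/\kappa\big)\ge\frac{\varphi(u_k(M,\pi))}{\kappa\operatorname{Log}^3\kappa}.$$
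Multiply by $\omega/4$ and take the supremum over $\pi$. ∎

### C.3 Proof of Lemma B.3

Let $\mu_k=\lambda_k/2$. Call episode $k$ *clean* if $\lambda_k>2^{-k}$ and $G_k(M^*,\lambda_k)\le\mu_k$. The other episodes contribute at most $1+2\beta$ to $\sum_k\lambda_k$. It suffices to prove that $\sum_{k\text{ clean}}\mu_k\le2\beta$.

**A challenger for each clean episode.** Fix a clean $k$. Since $\mu_k$ is infeasible in line 4, some $M_k\in\mathcal M_k$ satisfies
$$G_k(M_k,\mu_k)<1/\bar m_k,\qquad\text{where }\bar m_k=\bar n(\hat\epsilon_k(M_k))<\infty.\tag{C.2}$$
By Lemma B.2(1), $\mu_k\bar m_k<1$. Put $m_k=n(\hat\epsilon_k(M_k)/2)$, so that $\bar m_k=m_kL(m_k)^2$.

**From estimated gaps to true gaps.** Since $G_k(M^*,\mu_k)\le\mu_k$, every $\pi$ satisfies
$$\varphi(u_k(M^*,\pi))\le\max\{\mu_k,1/\bar n(\hat\Delta_k(\pi))\}.$$
Take any $\eta\in(0,1]$ with $\mu_k\bar n(\eta)\le1$. By (B.3), for all $\pi$,
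$$|V_{M^*}(x_k,\pi)-\hat V_k(\pi)|\le\max\{\eta,\hat\Delta_k(\pi)\}/8.$$
Maximizing over $\pi$ gives $|V_{M^*}(x_k)-\hat V_k|\le\eta/8$.

First take $\eta=\hat\epsilon_k(M_k)$. The true promise $\epsilon_k:=V_{M_k}(x_k)-V_{M^*}(x_k)$ is then at least $\eta/2$, so
$$\epsilon_k>0,\qquad n(\epsilon_k)\le m_k.\tag{C.3}$$
Next, call $\pi$ *cheap* if $\mu_k\bar n(\hat\Delta_k(\pi))\ge1$, and *costly* otherwise. For costly $\pi$, take $\eta=\hat\Delta_k(\pi)$. Then $\Delta_{M^*}(x_k,\pi)\ge\hat\Delta_k(\pi)/2$, so
$$n(\Delta_{M^*}(x_k,\pi))\le y_\pi:=n(\hat\Delta_k(\pi)/2)<\infty.\tag{C.4}$$

**Weights and sampling rates.** Define $w_k\in(0,1)$ by $\varphi(w_k)=\mu_k\bar m_k$, and let
$$q_k=\frac{\mu_k}{w_k}=\frac1{\bar m_kL(1/w_k)}\le1.$$
For $M\in\mathcal M$, put
$$J_k(M)=\sup_\pi\min\{n(\epsilon_k),w_kn(\Delta_{M^*}(x_k,\pi))\}\,D^2_{M^*,M}(x_k,\pi),$$
$$G_k^*(M)=\sup_\pi\min\{1,\mu_k\bar n(\hat\Delta_k(\pi))\}\,\varphi\big(D^2_{M^*,M}(x_k,\pi)\big).$$
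By (B.2),
$$G_k^*(M)\le c_L\big[G_k(M,\mu_k)+G_k(M^*,\mu_k)\big].\tag{C.5}$$
We claim that
$$q_kJ_k(M)\le\mu_k+G_k^*(M)\quad\text{for all }M,\qquad\qquad J_k(M_k)\le1+2c_L.\tag{C.6}$$

For the first claim, fix $\pi$ and write $u=D^2_{M^*,M}(x_k,\pi)$. If $\pi$ is cheap, use (C.3) and apply (B.1) with $y=m_k/w_k$:
$$q_km_ku\le q_kw_k+q_km_kL(m_k)L(1/w_k)\varphi(u)\le\mu_k+\varphi(u).$$
If $\pi$ is costly, use (C.4) and apply (B.1) with $y=y_\pi$:
$$q_kw_ky_\pi u\le\mu_k+\mu_k\bar n(\hat\Delta_k(\pi))\varphi(u).$$
Each right side is at most $\mu_k+G_k^*(M)$.

For the second claim, let $M=M_k$. By (C.2), (C.5) and $\mu_k\bar m_k<1$, we have $\bar m_kG_k^*(M_k)\le2c_L$. For cheap $\pi$, (B.1) gives
$$m_ku\le1+\bar m_k\varphi(u)\le1+2c_L.$$
For costly $\pi$, either $w_ky_\pi u\le1$, or both $w_k$ and $u$ exceed $1/y_\pi$. In the latter case,
$$w_ky_\pi u\le\varphi(w_k)\,y_\pi L(y_\pi)^2\,\varphi(u)=\bar m_k\,\mu_k\bar n(\hat\Delta_k(\pi))\,\varphi(u)\le2c_L.$$
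This proves (C.6).

**Extracting a challenge sequence.** Suppose that $\sum_{k\text{ clean}}\mu_k>2\beta$. Since $\mu_k\le\beta$, there is a finite set $\mathcal K$ of clean episodes with $2\beta\le\sum_{k\in\mathcal K}\mu_k\le3\beta$. Select each $k\in\mathcal K$ independently with probability $q_k/\beta$. For $i\in\mathcal K$, let $Y_i$ be the sum of $J_k(M_i)$ over selected $k<i$.

Both $M_i$ and $M^*$ lie in $\mathcal M_i$. So (C.5) and (C.6) give $\mathbb EY_i\le3+2c_L$. Retain $i$ if it is selected and $Y_i\le6+4c_L$. These two events are independent, and the second has probability at least $1/2$. The expected total weight of the retained indices is therefore at least
$$\sum_{i\in\mathcal K}\frac{w_iq_i}{2\beta}=\sum_{i\in\mathcal K}\frac{\mu_i}{2\beta}\ge1.$$

Choose an outcome with total weight at least $1$, and scale the weights down to sum to $1$. Scaling down does not increase any $J_k$. By (C.3), the retained triples form a challenge sequence with base $M^*$. Hence
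$$\mathsf I(n)\le(6+4c_L)+(1+2c_L)<C_0,$$
a contradiction. ∎

## D Proof of Theorem 4.1 and the Corollaries

### D.1 Proof of Theorem 4.1

In a needle class, use the challenge sequence with base $M_0$ that takes $m$ distinct contexts $i$, their models $M_i$, and weights $1/m$. Then $J_{ji}=0$ for $j<i$. At context $i$, pulling arm 2 with probability $t$ has gap $t\Gamma_i$ in $M_0$, and $D^2_{M_0,M_i}\le t(\Gamma_i+\epsilon_i)^2$. Thus every finite profile satisfies
$$\mathsf I(n)\le\max_i\ (\Gamma_i+\epsilon_i)^2\sup_t\ t\min\{n(\epsilon_i),n(t\Gamma_i)/m\}.\tag{D.1}$$
Here $t\in\{0,1\}$ for deterministic policies and $t\in[0,1]$ for randomized ones.

Suppose that $\Gamma_i=\epsilon_i=\gamma$ and $n(\epsilon)=\epsilon^{-p}$. The supremum is attained at $t=1$ and at $t=m^{-1/p}$, respectively. With $\theta=1$ in the first case and $\theta=1/p$ in the second,
$$\mathsf I(\epsilon^{-p})\le4\gamma^{2-p}m^{-\theta}.\tag{D.2}$$

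*Part 1.* Take $\Gamma_i=1/4$ and $\epsilon_i=2^{-i-1}$ for all $i\ge1$. A PAC learner plays arm 1 whenever $\epsilon_i\le\epsilon$. At each of the $O(\operatorname{Log}(1/\epsilon))$ other contexts, it uses $O(\ln(\operatorname{Log}(1/\epsilon)/\delta))$ pulls to decide whether arm 2 has mean $1/4$ or more than $1/2$, and then commits.

On the other hand, (D.1) gives $\mathsf I(n)\le n(1/4)/(4m)$ for every $m$. So every finite profile has index zero, and Theorem 5.2 excludes all of them.

*Parts 2 and 3.* Suppose that $C\epsilon^{-p}$ is attainable. Bounding the logarithm by a small power in Theorem 5.2 shows that, for every $\xi>0$,
$$C^{1+\xi}\,\mathsf I(\epsilon^{-p(1+\xi)})\ge c_{p,\xi}>0.\tag{D.3}$$
For part 2, take $m$ contexts with $\gamma=1/4$, combine (D.2) with (D.3), and let $\xi$ be arbitrarily small.

For part 3, include $\lceil2^{ld}\rceil$ contexts with $\Gamma_i=\epsilon_i=2^{-l}$ for each $l\ge2$. All but $O(\gamma^{-d})$ models are within $\gamma$ of $M_0$, with a constant depending on $d$. So Assumption 3.2 holds. Applying (D.2) at each scale gives $\mathsf I(\epsilon^{-p})=0$ whenever $p<2+d\theta$. For $\theta=1/p$ this condition reads $p<1+\sqrt{1+d}$. It also holds for $p(1+\xi)$ when $\xi$ is small, which contradicts (D.3). ∎

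For Remark 5.7, both profiles are attainable by Corollary 5.5. Their minimum $n$ satisfies $\mathsf I(n)=O(m^{-3/16})$: bound the minimum in (D.1) by the geometric mean of $O(m^{1/8})$ and $O(m^{-1/2}t^{-2})$. Additional logarithmic factors cost only powers of $\ln m$ for $t\ge1/m$, and for smaller $t$ the first entry of the minimum suffices. Theorem 5.2 then applies for large $m$.

### D.2 Proof of Corollary 5.5

*Part 1.* Let $n(\epsilon)=\epsilon^{-p}\operatorname{Log}^3(1/\epsilon)$. Fix a challenge sequence with $T=\max_i\sum_{j\le i}J_{ji}$. Put $z_j=(x_j,\pi_{M_j}(x_j))$ and
$$\zeta_j=V_{M_j}(z_j)-V_{M_0}(z_j)=\epsilon_j+\Delta_{M_0}(z_j)\in(0,1].$$
For some $\gamma=2^{-l}$ with $l\ge1$, the group $\mathcal J=\{j:\gamma<\zeta_j\le2\gamma\}$ has weight at least $1/(2l^2)$. For $j\le i$ in this group,
$$J_{ji}\ge w_j^\theta\,n(2\gamma)\,D^2_{M_0,M_i}(z_j).\tag{D.4}$$
For $\theta=1$, this follows by using the policy in $z_j$, and it holds for any profile. For $\theta=1/p$, follow that policy with probability $t=w_j^{1/p}$ and $\pi_{M_0}(x_j)$ otherwise. The gap is at most $2\gamma t$, and $w_jn(2\gamma t)\ge n(2\gamma)$.

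Let $v_j=w_j^\theta n(2\gamma)\gamma^2$. By (3.1) and (D.4) with $i=j$, we have $v_j\le2T$. Select each $j\in\mathcal J$ independently with probability $v_j/(16T)$. For each $i\in\mathcal J$, the sum of $D^2_{M_0,M_i}(z_j)$ over selected $j<i$ has mean at most $\gamma^2/16$. Delete $i$ if this sum exceeds $\gamma^2/8$. What remains satisfies (5.1) and has expected length at least $\sum_jv_j/(32T)$. Hence $\sum_jv_j\le32T\,\mathrm{el}(\gamma)$, and
$$\frac{(n(2\gamma)\gamma^2)^{1/\theta}}{2l^2}\le\sum_{j\in\mathcal J}v_j^{1/\theta}\le16\,(2T)^{1/\theta}\,\mathrm{el}(\gamma).$$
It follows that
$$T\ge c_p\,d_E^{-\theta}\gamma^{2-p+\alpha\theta}\,l^{3-3\theta}\ge c_p\,d_E^{-\theta}$$
for some $c_p\in(0,1]$. Apply Theorem 5.3 to $d_E^\theta n/c_p$.

*Part 2.* In a sequence satisfying (5.1), the values of $M_i$ and $M_j$ at $z_j$ differ by more than $\gamma/2$ whenever $j<i$. By (3.1), no element of a $(\gamma/6)$-cover can cover both. So $\mathrm{el}(\gamma)\le B(6/\gamma)^d$.

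*Part 3.* Let $\epsilon_0=\epsilon/12$. Let $n$ equal $4\epsilon_0^{-2}$ on $[\epsilon_0,1]$ and $\infty$ below. In any challenge sequence, $\zeta_1\ge\epsilon_1\ge\epsilon_0$. The mixture above with $t=\epsilon_0/(2\zeta_1)$ has gap below $\epsilon_0$. Hence $J_{11}\ge4\epsilon_0^{-2}\,t\zeta_1^2/2\ge1$, and Theorem 5.3 applies. ∎

### D.3 Proof of Corollary 5.8

Let $n(\epsilon)=F(\epsilon/8)\operatorname{Log}^2F(\epsilon/8)\operatorname{Log}^2(1/\epsilon)$. Fix a challenge sequence, and define $T,z_j,\zeta_j,l,\gamma,\mathcal J$ as above.

Keep only the indices in $\mathcal J$ and renormalize their weights. Replace each $x_j$ by the state that offers $z_j$ and an outside option of value $V_{M_0}(z_j)+\zeta_j/2$. There, both the promise of $M_j$ and the gap of $z_j$ under $M_0$ equal $\zeta_j/2>\gamma/2$.

Apply Theorem 5.2 to the PAC algorithm with accuracy $\gamma/4$. The resulting profile equals $n'=F(\gamma/4)\operatorname{Log}^2F(\gamma/4)$ on $[\gamma/2,1]$. Evaluating its index on the new sequence, and using (D.4) with $\theta=1$, gives
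$$10^{-6}\le\max_{i\in\mathcal J}\sum_{j\in\mathcal J,\ j\le i}2l^2w_j\,n'\,D^2_{M_0,M_i}(z_j)\le\frac{2l^2n'T}{n(2\gamma)}\le6T.$$
Theorem 5.3 applies to a constant multiple of $n$. ∎

## E Proof of Proposition 3.4

Fix $x$, $\Pi'$ and the reference laws. Write $M^\pi=M(x,\pi)$.

*Part 1.* For each stage-state-action triple $z$, let $m_z$ be the supremum over $\Pi'$ of the $P_\pi$-probability of visiting $z$. Choose $\pi_z\in\Pi'$ attaining at least $m_z/2$. Define an MDP $\bar M$ whose reward-and-transition law at $z$ is copied from a model generating $P_{\pi_z}$. Choose $\pi_0\in\Pi'$ attaining at least half of $\sup_{\Pi'}D^2(\bar M^\pi,P_\pi)$. The design is uniform on these $SAH+1$ policies.

Given $M$, let $\eta$ be the sum of $D^2(M^\pi,P_\pi)$ over these policies. Let $e_z$ be the squared Hellinger distance between the one-step laws of $M$ and $\bar M$ at $z$. Lemma F.1(ii) gives $\sum_zm_ze_z\le8\eta$. So the trajectory functional $\min\{1,\sum_he_{z_h}\}$ has $P_\pi$-mean at most $8\eta$ for every $\pi\in\Pi'$. By Lemma F.1(i) and (iii), for either $N\in\{M,\bar M\}$,
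$$D^2(M^\pi,\bar M^\pi)\le51\big(16\eta+4D^2(N^\pi,P_\pi)\big).\tag{E.1}$$

Take $N=M$ and $\pi=\pi_0$. The triangle inequality gives $D^2(\bar M^{\pi_0},P_{\pi_0})=O(\eta)$. By the choice of $\pi_0$, the same holds for every $\pi\in\Pi'$. Now take $N=\bar M$ in (E.1). Another triangle inequality gives $D^2(M^\pi,P_\pi)=O(\eta)$ throughout $\Pi'$.

*Part 2.* Here $D^2$ is within constant factors of the squared difference of means. The differences between a model's means and the reference means lie in a space of bounded functions of dimension at most $r+1$. The Kiefer–Wolfowitz theorem [12] states that on a compact feature set, some finitely supported $\rho$ satisfies $\sup g^2\le(r+1)\mathbb E_\rho g^2$ for all $g$ in such a space. Approximating a design for the closure of the feature set costs at most a factor $2$.

*Part 3.* Fix $\gamma=2^{-l}$ and build a list of policies greedily. Append $\pi_i\in\Pi'$ whenever some $M_i\in\mathcal M$ satisfies
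$$D(M_i^{\pi_i},P_{\pi_i})>2\gamma,\qquad\sum_{j<i}D^2(M_i^{\pi_j},P_{\pi_j})\le\gamma^2/4.$$
Suppose the list reaches length $r$. For $i<r$, the triangle inequality gives
$$D(M_i^{\pi_i},M_r^{\pi_i})>\gamma,\qquad\sum_{j<i}D^2(M_i^{\pi_j},M_r^{\pi_j})\le\gamma^2.$$

We bound $r$ by a potential argument in the spirit of [19]. Let $\chi_h$ be the covering measure of $M_r$ at stage $h$. Let $g_{ih}\le C_{\rm cov}$ be the density, relative to $\chi_h$, of the state-action distribution of $\pi_i$ in $M_r$. Put $S_{ih}=\sum_{j<i}g_{jh}$. Let $e_{ih}\le1$ be the one-step squared Hellinger distance between $M_i$ and $M_r$. Lemma F.1 gives
$$\sum_h\int g_{ih}e_{ih}\,d\chi_h\ge\gamma^2/51,\qquad\int S_{ih}e_{ih}\,d\chi_h\le4\gamma^2.$$
Let $t=1/(408H)$. The points with $g_{ih}\le tS_{ih}$ contribute at most $\gamma^2/102$ to the first sum. Hence
$$\sum_h\int g_{ih}\mathbf 1\{g_{ih}>tS_{ih}\}\,d\chi_h\ge\gamma^2/102.$$
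The indicator forces $S_{ih}<C_{\rm cov}/t$. So at each point the integrands sum over $i$ to at most $2C_{\rm cov}/t$. Thus $r=O(C_{\rm cov}H^2/\gamma^2)$, and the construction stops.

Under the uniform distribution on the final list, every $M$ with $\sup_{\Pi'}D(M^\pi,P_\pi)>2\gamma$ has mean squared distance $\Omega(\gamma^4/(C_{\rm cov}H^2))$. If the list is empty there is no such $M$, and we use any policy. Mix these distributions over $l\ge1$ with weights $2^{-l}$. Given $M$ with $s=\sup_{\Pi'}D(M^\pi,P_\pi)>0$, the scale $\gamma\in[s/4,s/2)$ yields $\mathbb E_\rho D^2=\Omega(s^5/(C_{\rm cov}H^2))$. ∎

## F Auxiliary Lemmas

Versions of the following facts appear in [4, 5]. We include proofs to fix the constants.

**Lemma F.1.** Let $D=D(P,Q)$.

(i) For $F$ with values in $[0,1]$, we have $|\mathbb E_PF-\mathbb E_QF|\le\sqrt2D$ and $\sqrt{\mathbb E_QF}\le\sqrt{\mathbb E_PF}+\sqrt2D$. In particular, $\mathbb E_QF\le2\mathbb E_PF+4D^2$.

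(ii) For random variables $X$ and $Y$, $\mathbb E_PD^2(P_{Y|X},Q_{Y|X})\le4D^2$.

(iii) Suppose $P$ and $Q$ are laws of a finite sequence. Let $D_h$ be the distance between the conditional laws of its $h$-th entry given the past. Then $D^2\le51\,\mathbb E_P\min\{1,\sum_hD_h^2\}$.

*Proof.* Part (i) follows from the Cauchy–Schwarz and triangle inequalities for square-root densities.

For (ii), data processing lets us assume that $P$ and $Q$ are laws of $(X,Y)$. For unit vectors $g,h$ and numbers $a,a'\ge0$,
$$a\|g-h\|\le\|ag-a'h\|+|a-a'|\le2\|ag-a'h\|.$$
Apply this to the square roots of the marginal and conditional densities, then square and integrate.

For (iii), generate a reference law by averaging the two conditional laws at each step, and let $\mathbb E$ denote its expectation. Let $p_h,q_h$ be the densities of the first $h$ entries, and let $W_h=\sqrt{p_hq_h}$. Then $\mathbb E[W_h\mid\text{past}]=W_{h-1}(1-D_h^2)$, so
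$$D^2=\sum_h\mathbb E[W_{h-1}D_h^2].$$
Let $\sigma$ be the first $h$ with $\sum_{i\le h}D_i^2>1/8$, or $\infty$ if there is none. This time is predictable. Let $U=\{\sigma<\infty\}$ and $S=\sum_{h<\sigma}D_h^2\le1/8$.

By (i), the terms with $h<\sigma$ total at most
$$\tfrac12(\mathbb E_PS+\mathbb E_QS)\le\tfrac32\mathbb E_PS+D^2/4.$$
By telescoping, Cauchy–Schwarz and (i), the other terms total at most
$$\mathbb E[W_{\sigma-1}\mathbf 1_U]\le\sqrt{P(U)Q(U)}\le3P(U)+D^2/4.$$
Thus $D^2\le3\mathbb E_PS+6P(U)$, and Markov's inequality finishes the proof. ∎

**Lemma F.2.** Let $X_k\in[0,1]$ be adapted, with conditional means $m_k$. Each of the following holds with probability at least $1-\delta$, simultaneously for all partial sums:
$$\sum_kX_k\le2\sum_km_k+\ln(1/\delta),\qquad\sum_km_k\le2\sum_kX_k+2\ln(1/\delta).$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum_k(X_k-2m_k)$ and $\exp\sum_k(m_k/2-X_k)$ are nonnegative supermartingales. Apply Ville's inequality. ∎
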